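\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eadd}{\mathcal{E}^{\rm add}}
\newcommand{\ks}{\kappa_{\Sigma}}
\newcommand{\km}{\kappa_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{On the exact rate of simultaneous learning and optimization\\ for additively coupled strongly convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $d$ smooth strongly convex problems with condition numbers $\kappa_i$, each of which is specified only in terms of the solutions of the others. The coupling is Lipschitz, with a matrix of constants $\Gamma$ of spectral radius less than one. This covers misspecified optimization, learning with feedback from the decisions, and Nash games with contractive best responses. In the first part of the paper, we determine the best dimension-free linear rate, per round of gradient evaluations, when the coupling is additive, meaning that the unknown solutions enter through the linear term of each objective. It is the infimum of those $q>\max_i(1-\kappa_i^{-1/2})$, $q\le1$, for which
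\[
\operatorname{diag}\Big(\frac{2-q}{1-\kappa_i(1-q)^2}\Big)\,\Gamma
\]
has spectral radius less than one. A single-loop projected scheme attains this rate. No first-order method improves on it, even with randomization and polynomially many parallel queries. For general coupling, we obtain the exact rate when there is no feedback, and determine $1-q$ within a factor of two otherwise. In the second part, we consider chains with $\kappa_i\geq2$ and unit coupling constants. For small $\varepsilon$, the optimal number of rounds is of order $d+\sqrt{\ell\sum_i\kappa_i}+\ell\max_i\sqrt{\kappa_i}$, where $\ell=\log(1/\varepsilon)$. Solving one problem at a time on a fixed schedule requires at least order $\ell\sum_i\sqrt{\kappa_i}$ rounds.
\end{abstract}

\section{Introduction}
For a single smooth strongly convex function with condition number $\kappa$, the best dimension-free linear rate of first-order methods is known exactly: the distance to the minimizer can be reduced by the factor $1-1/\sqrt\kappa$ per gradient, and by no better factor \cite{TMM,ITEM,DT}. This statement presumes that the objective is fully specified. Ahmadi and Shanbhag \cite{AS} studied the misspecified problem
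\[
\min_{x\in X} f(x;\theta^*),\qquad\text{where}\qquad \theta^*=\argmin_{\theta\in\Theta}g(\theta),
\]
and proposed taking projected gradient steps in $x$ and $\theta$ simultaneously. In strongly convex regimes they obtained an error of order $Kq^K$ after $K$ steps, with $1-q$ of order $1/\kappa$. They asked what learning does to accelerated methods. Behind this lie two broader questions: how much speed must be lost to misspecification, and how much can simultaneous schemes gain over sequential ones? Both become substantial when there are many problems, or when information flows in both directions.\\

\noindent{\bf Learning with feedback:} Suppose a dispatcher schedules generation against a demand model that is fitted to data. The fit may itself use the output of an earlier estimation problem, which gives a chain. If demand also responds to the schedule, the chain closes into a cycle, and no problem can be solved first.\\

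We therefore consider nonempty closed convex sets $X_i\subseteq\R^{n_i}$, their product $X$, and the problem of finding $x^*\in X$ such that
\begin{equation}
x_i^*=\argmin_{y\in X_i}f_i(y;x^*),\qquad i=1,\dots,d. \tag{$\mathcal C$}
\end{equation}
We refer to the $i$th problem as a block. The setting of \cite{AS} has two blocks and one-way dependence. Nash equilibria correspond to $f_i(y;\theta)$ being independent of $\theta_i$, and performatively stable points \cite{Perdomo} correspond to $d=1$. We scale each $f_i$ to have strong convexity constant one, write $\Gamma_{ij}$ for the Lipschitz constant of its gradient with respect to $\theta_j$, and assume that the spectral radius $\rho(\Gamma)$ is less than one. The coupling is \emph{additive} if
\[
f_i(y;\theta)=\varphi_i(y)+\ip{y}{b_i(\theta)}\qquad\text{for all } i,
\]
where the maps $b_i$ may be nonlinear. Misspecified prices and linear costs have this form.

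\subsection{Alternate and related avenues}
\paragraph{Joint schemes for misspecified problems:} The framework of \cite{AS} has been developed for stochastic problems \cite{JS}, conic programs \cite{AAS} and saddle point problems \cite{AH}. These works give upper bounds for a learning problem that feeds an optimization problem.

\paragraph{A best-response approach:} The condition $\rho=\rho(\Gamma)<1$ is the standard one under which best responses contract \cite{FP,LSPS}. Even with an accelerated inner solver, the usual analysis spends order $\sqrt\kappa$ rounds on each of order $1/(1-\rho)$ outer steps per digit of accuracy. The two costs multiply.

\paragraph{A variational approach:} After a rescaling of the blocks, $(\mathcal C)$ is a strongly monotone variational inequality. Under additive coupling its map is a gradient plus a Lipschitz map, so accelerated mirror-prox methods \cite{CLO} apply. We claim no novelty for the \emph{order} $\sqrt{\kappa/(1-\rho)}+1/(1-\rho)$ in that case. Related bounds for saddle point problems, up to constants or logarithms, appear in \cite{WL,KB,Nguyen}. Such bounds do not identify the optimal rate. Moreover, the splitting is unavailable when the Hessian of $f_i$ varies with $\theta$.

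\paragraph{Exact and robust acceleration:} The closest results concern one uncoupled problem. They are the triple momentum method \cite{TMM}, the exact method of Taylor and Drori \cite{ITEM}, their proximal versions \cite{Prox}, and the lower bound of Drori and Taylor \cite{DT}. G\"urb\"uzbalaban \cite{Gur} studied the $\ell_2$ gain of momentum methods with respect to gradient errors, with exact values for quadratics. Our analysis needs a sharp, exponentially weighted gain for nonquadratic constrained problems. A constant factor lost in one block would be raised to the power $d$ along a chain, and could destroy the guarantee altogether around a cycle.

\subsection{Contributions and outline}
All of our results are governed by the functions
\begin{equation}\label{eq:Phi}
\Phi_i(q)\triangleq\frac{2-q}{1-\kappa_i(1-q)^2},\qquad q_0<q\le1,\qquad q_0\triangleq\max_i\big(1-\kappa_i^{-1/2}\big).
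\end{equation}
Informally, $\Phi_i(q)$ is the least factor by which block $i$ must amplify a misspecification that decays like $q^k$. We write $\Phi(q)$ for the diagonal matrix with these entries. Time is counted in rounds, in each of which all blocks may be queried, as in \cite{AS}.\\

\noindent{\bf (i) An accelerated joint scheme:} In Section~\ref{sec:upper}, we give a scheme that uses one gradient and one projection per block and round. It converges at the rate $q$ whenever $\rho(\Phi(q)\Gamma)<1$ and the coupling is additive. For general coupling, a damped version does so whenever $(2-q)\rho(\Phi(q)\Gamma)<1$.\\

\noindent{\bf (ii) The exact rate:} In Section~\ref{sec:lower}, we prove the matching lower bound for additive coupling, for every $\Gamma$ with $\rho(\Gamma)<1$ and all $\kappa_i>1$ (Theorem~\ref{thm:main}). For general coupling and equal condition numbers, it follows that the optimal cost per digit is of order $\sqrt{\kappa/(1-\rho)}+1/(1-\rho)$. The leading constant is sharp as $\kappa(1-\rho)\to\infty$.\\

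\noindent{\bf (iii) Chains:} The function $\Phi_i$ turns out to be the generating function of a signed random delay with mean $1$ and variance $2(\kappa_i-1)$. In Section~\ref{sec:chain}, we consider additive chains with $\kappa_i\ge2$ and unit coupling constants. We show that the minimax error after $K$ rounds is the probability that the total delay exceeds $K$, up to a logarithm and a power of $\sum_i\kappa_i$. This yields the order of the round complexity for general chains too, and an unbounded advantage of simultaneous over sequential schemes.

\section{An accelerated joint scheme}\label{sec:upper}
\subsection{Assumptions and algorithm}
Gradients are taken with respect to the first argument. The following two assumptions are in force throughout.

\begin{assumption}\label{a1}
For every $\theta\in X$, the function $f_i(\cdot;\theta)$ is $1$-strongly convex on $\R^{n_i}$, and its gradient is $\kappa_i$-Lipschitz on $\R^{n_i}$, where $\kappa_i>1$.
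\end{assumption}
\begin{assumption}\label{a2}
There is a nonnegative matrix $\Gamma$ with $\rho(\Gamma)<1$ such that
\[
\|\nabla f_i(y;\theta)-\nabla f_i(y;\theta')\|\le\sum_j\Gamma_{ij}\|\theta_j-\theta'_j\|\qquad\forall y\in X_i,\quad\forall\theta,\theta'\in X.
\]
\end{assumption}
Without feedback, $\Gamma$ is nilpotent and its entries may be arbitrarily large. We measure the quality of $x\in X$ by the residuals $R_i(x)\triangleq\operatorname{dist}(0,\nabla f_i(x_i;x)+N_{X_i}(x_i))$, where $N_{X_i}$ is the normal cone.

\begin{lemma}\label{lem:eb}
Problem $(\mathcal C)$ has a unique solution, and $\|x_i-x_i^*\|\le[(I-\Gamma)^{-1}R(x)]_i$ for all $x\in X$.
\end{lemma}
\begin{proof}
Let $T_i(\theta)$ minimize $f_i(\cdot;\theta)$ over $X_i$. By strong convexity,
\[
\|x_i-T_i(\theta)\|\le\operatorname{dist}(0,\nabla f_i(x_i;\theta)+N_{X_i}(x_i)).
\]
Taking $x_i=T_i(\theta')$ gives $\|T_i(\theta')-T_i(\theta)\|\le\sum_j\Gamma_{ij}\|\theta'_j-\theta_j\|$. Thus $T$ is a contraction in the block maximum norm with weights $(I-\Gamma)^{-1}\mathbf 1$. Taking $\theta=x^*$ gives $\|x_i-x_i^*\|\le R_i(x)+\sum_j\Gamma_{ij}\|x_j-x_j^*\|$, and $(I-\Gamma)^{-1}$ is nonnegative.
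\end{proof}

Fix a target rate $q\in(q_0,1)$. The constants common to all blocks are
\[
r\triangleq q^2,\qquad \nu\triangleq\frac{1-q}{q(2-q)},\qquad m\triangleq2+q-r,\qquad\beta\triangleq\frac rm,
\]
and they satisfy $\nu qm=1-r$. The constants of block $i$ are
\begin{equation}\label{eq:t}
M_i\triangleq\kappa_i-1,\qquad t_i\triangleq1-M_i\nu(1-q)=\frac1{q\,\Phi_i(q)}>0 .
\end{equation}
The \emph{undamped} scheme uses $\delta_i=0$, and the \emph{damped} scheme uses $\delta_i=qt_i/(2-q)$.

\begin{algorithm}[{\bf Accelerated joint scheme}]\label{alg}
Given $x_0=y_0=z_0\in X$, for all $k\ge0$ and all $i$,
\begin{align}
g_{i,k}&:=\nabla f_i(y_{i,k};x_k)-y_{i,k},\notag\\
x_{i,k+1}&:=\Pi_{X_i}\left(\frac{(M_i\nu\beta+\delta_i)x_{i,k}+M_i\nu q\,z_{i,k}-g_{i,k}}{t_i+\delta_i+M_i\nu(1+\beta)}\right),\label{eq:x}\\
z_{k+1}&:=x_{k+1}+\beta(x_{k+1}-x_k),\label{eq:z}\\
y_{k+1}&:=ry_k+\nu q\big((2+q)z_{k+1}-rz_k\big).\label{eq:y}
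\end{align}
\end{algorithm}

We extend the sequences to $k\in\Z$ by setting $x_k=y_k=z_k=x_0$ for $k<0$. Then \eqref{eq:z} and \eqref{eq:y} hold for all $k$. Solving them shows that $y_k$ is an affine combination of $x_k,x_{k-1},x_{k-2},\dots$ whose weights are a positive multiple of
\[
1,\quad r-2a,\quad (r-a)^2,\quad r(r-a)^2,\quad r^2(r-a)^2,\ \dots,\qquad a=r/(2+q).
\]
These are nonnegative, so $y_k\in X$.\\

\noindent{\bf Remark:} Each block evaluates its gradient at the slowly moving average $y_{i,k}$, but reports the quickly moving point $x_{i,k}$ to the others. The momentum is tuned to the rate of the whole system rather than to $\kappa_i$. For one unconstrained, uncoupled block and $q\downarrow q_0$, the recursion for $(y_k,z_k)$ becomes the triple momentum method.

\subsection{A single problem with gradient errors}
In this subsection we fix a block and omit its index. For sequences indexed by $\Z$ and bounded as $k\to-\infty$, put $\Delta a_k=a_k-a_{k-1}$ and $\hat a_k=a_k+\beta\Delta a_k$, and define
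\[
\ip ab_K\triangleq\sum_{k\le K}r^{-k}\ip{\hat a_k}{\hat b_k},\qquad\|a\|_K^2\triangleq\ip aa_K,\qquad|a|_K^2\triangleq\sum_{k\le K}r^{-k}\|a_k\|^2 .
\]
We have $\ip{\hat a_k}{\hat b_k}=(1+\beta)\ip{a_k}{b_k}-\beta\ip{a_{k-1}}{b_{k-1}}+\beta(1+\beta)\ip{\Delta a_k}{\Delta b_k}$. Summing gives
\begin{equation}\label{eq:id}
\ip ab_K=\frac{1+\beta}{r^K}\ip{a_K}{b_K}+\frac{1+q}m\sum_{k<K}\frac{\ip{a_k}{b_k}}{r^k}+\beta(1+\beta)\sum_{k\le K}\frac{\ip{\Delta a_k}{\Delta b_k}}{r^k}.
\end{equation}
All coefficients are positive, so this inner product respects both monotonicity and Lipschitz bounds. It is a weighted multiplier of Zames--Falb type; see \cite{LRP}. The next lemma shows that it also suits the averaging \eqref{eq:y}. The quantity $\psi_k$ in the proof is borrowed from \cite{ITEM}.

\begin{lemma}[{\bf Energy inequality}]\label{lem:energy}
Let $h$ be convex with an $M$-Lipschitz gradient, and let $x^*$ be any point. Let $(x_k,y_k,z_k)$ satisfy \eqref{eq:z}--\eqref{eq:y}, with $x_k=y_k=z_k=x_0$ for $k\le0$. Write $\tilde x_k=x_k-x^*$, $\tilde z_k=z_k-x^*$ and
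\[
s_k\triangleq\nabla h(x^*)-\nabla h(y_{k-1})-M\nu(\tilde z_k-q\tilde z_{k-1}).
\]
Then $\ip s{\tilde x}_K\le0$ for every $K$.
\end{lemma}
\begin{proof}
After translating and subtracting an affine function, we may assume that $x^*=0$, $h(0)=0$ and $\nabla h(0)=0$. Put
\[
p_k=\nabla h(y_k),\qquad Y_k=y_k-p_k/M,\qquad\psi_k=h(y_k)-\|p_k\|^2/(2M).
\]
By \cite[Theorem 2.1.5]{Nes}, $h(a)\ge h(b)+\ip{\nabla h(b)}{a-b}+\|\nabla h(a)-\nabla h(b)\|^2/(2M)$. The choices $(a,b)=(y_k,0)$, $(0,y_k)$ and $(y_{k-1},y_k)$ give, respectively,
\[
\psi_k\ge0,\qquad\psi_k\le\ip{p_k}{Y_k},\qquad\psi_k-\psi_{k-1}\le\ip{p_k}{Y_k-Y_{k-1}}.
\]
Hence $\psi_k-r\psi_{k-1}\le\ip{p_k}{Y_k-rY_{k-1}}$. From the definition of $s$ and from \eqref{eq:y},
\[
p_k=-M\nu(z_{k+1}-qz_k)-s_{k+1},\qquad Y_k-rY_{k-1}=\nu(z_{k+1}+qz_k)+\frac{s_{k+1}-rs_k}M .
\]
Multiplying out, and using $(2+q)s_{k+1}-rs_k=m\hat s_{k+1}$, we obtain
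\begin{align*}
\psi_k-r\psi_{k-1}\le{}&-M\nu^2\big(\|z_{k+1}\|^2-r\|z_k\|^2\big)+\nu q\big(\ip{s_{k+1}}{z_{k+1}}-r\ip{s_k}{z_k}\big)\\
&-\nu m\ip{\hat s_{k+1}}{z_{k+1}}-\frac1M\ip{s_{k+1}}{s_{k+1}-rs_k}.
\end{align*}
The last inner product is at least $\frac12(\|s_{k+1}\|^2-r\|s_k\|^2)$. Therefore
\[
V_k\triangleq\psi_{k-1}+M\nu^2\|z_k\|^2-\nu q\ip{s_k}{z_k}+\frac{\|s_k\|^2}{2M}
\]
satisfies $V_k-rV_{k-1}+\nu m\ip{\hat s_k}{\hat x_k}\le0$ for all $k\in\Z$. Moreover, $V_k\ge0$ because $q^2\le2$, and $V_k$ is constant for $k\le0$. Multiplying by $r^{-k}$ and summing over $k\le K$ completes the proof.
\end{proof}

Now let $x^*$ minimize $h+\frac12\|\cdot\|^2$ over the feasible set $X$ of the block. Run \eqref{eq:x}--\eqref{eq:y} with $g_k=\nabla h(y_k)+w_k$, where the errors $w_k$, $k\ge0$, are arbitrary. We encode the starting point as an error in the past: choose any $\zeta_0\in N_X(x_0)$ and set
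\begin{equation}\label{eq:past}
w_k\triangleq-(\nabla h(x_0)+x_0+\zeta_0),\qquad k<0 .
\end{equation}

\begin{proposition}[{\bf Gain of one block}]\label{prop:gain}
For every $K\ge0$, the following hold.
\begin{enumerate}
\item[(i)] The undamped scheme satisfies $\|\tilde x\|_K\le\Phi(q)\|w\|_{K-1}$.
\item[(ii)] The damped scheme satisfies $|\tilde x|_K\le(2-q)\Phi(q)|w|_{K-1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
By the optimality condition of the projection, for $k\geq1$ there is $\zeta_k\in N_X(x_k)$ with
\[
\nabla h(y_{k-1})+w_{k-1}+tx_k+\delta\Delta x_k+M\nu(z_k-qz_{k-1})+\zeta_k=0 .
\]
By \eqref{eq:t} and \eqref{eq:past}, this also holds for $k\le0$ with $\zeta_k=\zeta_0$. Subtract the condition $\nabla h(x^*)+x^*+\zeta^*=0$, where $\zeta^*\in N_X(x^*)$. The result is
\[
s_k=u_k+\zeta_k-\zeta^*,\qquad u_k\triangleq w_{k-1}+t\tilde x_k+\delta\Delta x_k .
\]
Monotonicity of the normal cone and \eqref{eq:id} give $\ip{\zeta-\zeta^*}{\tilde x}_N\ge0$. By Lemma~\ref{lem:energy},
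\begin{equation}\label{eq:passive}
\ip u{\tilde x}_N\le0\qquad\forall N.
\end{equation}
Note also that the delayed sequence $(a_{k-1})_k$ has $\|\cdot\|_N$-norm $q^{-1}\|a\|_{N-1}$.

\medskip\noindent(i) For $\delta=0$, \eqref{eq:passive} and the Cauchy--Schwarz inequality give $t\|\tilde x\|_K\le q^{-1}\|w\|_{K-1}$. This is the claim, by \eqref{eq:t}.

\medskip\noindent(ii) Here $u_k=w_{k-1}+t'(2\tilde x_k-q\tilde x_{k-1})$ with $t'=t/(2-q)$. The iterates up to index $K$ do not depend on $w_k$ for $k\ge K$, so we set those errors to zero. Then \eqref{eq:passive} gives $t'\|\tilde x\|_N\le q^{-1}\|w\|_{N-1}$, which is bounded in $N$. By \eqref{eq:id}, the sequence $\xi_k=q^{-k}\tilde x_k$ is square summable over $\Z$. So is $\omega_k=q^{-k}w_{k-1}/t'$.

Let $(S\xi)_k=\xi_{k-1}$ be the unitary shift on $\ell_2(\Z)$. Under this scaling, $u$ becomes $t'(\omega+(2I-S)\xi)$, and the hat operation becomes $H=((2+q)I-qS)/m$. We have $H^*H=4m^{-2}D$, where
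\[
D=I+cA,\qquad A=2I-S-S^*\succeq0,\qquad c=q(2+q)/4\in(0,1).
\]
Letting $N\to\infty$ in \eqref{eq:passive} gives $\ip{\omega+(2I-S)\xi}{D\xi}\le0$. The operator $D$ is symmetric and commutes with $S$, and the symmetric part of $2I-S$ is $I+A/2$. Therefore
\[
\ip{(2I+A)D\xi}\xi\le-2\ip\omega{D\xi}\le\|\omega\|^2+\|D\xi\|^2 .
\]
Since $(2I+A)D-D^2=I+A+(c-c^2)A^2\succeq I$, we conclude that
\[
|\tilde x|_K\le\|\xi\|\le\|\omega\|=|w|_{K-1}/(qt').\qedhere
\]
\end{proof}

\subsection{Rate analysis of the joint scheme}
A small-gain argument now connects the blocks.

\begin{theorem}[{\bf Convergence of the joint scheme}]\label{thm:upper}
Let Assumptions~\ref{a1} and~\ref{a2} hold and let $q\in(q_0,1)$. Run Algorithm~\ref{alg} either damped, with $\Psi\triangleq(2-q)\Phi(q)$, or, if the coupling is additive, undamped, with $\Psi\triangleq\Phi(q)$. If $\rho(\Psi\Gamma)<1$, then for all $i$ and all $K\ge0$,
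\[
\|x_{i,K}-x_i^*\|\le\frac{q^K}{\sqrt{1-q^2}}\,\big[(I-\Psi\Gamma)^{-1}\Psi R(x_0)\big]_i .
\]
\end{theorem}
\begin{proof}
Let $h_i=f_i(\cdot;x^*)-\frac12\|\cdot\|^2$, which is convex with an $M_i$-Lipschitz gradient. Choose $\zeta_{i,0}\in N_{X_i}(x_{i,0})$ so that $e_i=\nabla f_i(x_{i,0};x_0)+\zeta_{i,0}$ has norm $R_i(x_0)$. The errors of block $i$, including those in \eqref{eq:past}, are
\[
w_{i,k}=w'_{i,k}-e_i\mathbf 1_{\{k<0\}},\qquad w'_{i,k}\triangleq\nabla f_i(y_{i,k};x_k)-\nabla f_i(y_{i,k};x^*).
\]
In either norm, the indicator sequence has squared norm at most $r/(1-r)+\beta^2\le1/(1-r)$.

By Assumption~\ref{a2}, $\|w'_{i,k}\|\le\sum_j\Gamma_{ij}\|\tilde x_{j,k}\|$. Minkowski's inequality gives $|w'_i|_K\le\sum_j\Gamma_{ij}|\tilde x_j|_K$. Under additive coupling $w'_{i,k}=b_i(x_k)-b_i(x^*)$, so we also have $\|\Delta w'_{i,k}\|\le\sum_j\Gamma_{ij}\|\Delta x_{j,k}\|$. In that case \eqref{eq:id} and Minkowski's inequality give $\|w'_i\|_K\le\sum_j\Gamma_{ij}\|\tilde x_j\|_K$.

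Put $Z_i=|\tilde x_i|_K$ in the damped case and $Z_i=\|\tilde x_i\|_K$ in the undamped case. Proposition~\ref{prop:gain} yields
\[
Z\le\Psi\Gamma Z+\Psi R(x_0)/\sqrt{1-r}.
\]
The result follows because $(I-\Psi\Gamma)^{-1}$ is nonnegative and $\|\tilde x_{i,K}\|\le q^KZ_i$.
\end{proof}

\section{Lower bounds and the exact rate}\label{sec:lower}
A \emph{method} knows $\kappa_1,\dots,\kappa_d$, $\Gamma$, $X$ and $x_0$, and may be randomized. In each round it submits a batch of queries $(i,y,\theta)$, chosen on the basis of earlier rounds, and receives $f_i(y;\theta)$ and $\nabla f_i(y;\theta)$. The batch size is bounded by a polynomial in the dimension. No span condition is imposed. If $x^{\rm out}$ is the output after $K$ rounds, the minimax error is
\[
\err_K\triangleq\inf_{\text{methods}}\ \sup_{\text{instances}}\ \E\max_i\|x^{\rm out}_i-x_i^*\|.
\]
The supremum is over instances of all dimensions that satisfy Assumptions~\ref{a1} and~\ref{a2} with the given constants and have $\sum_iR_i(x_0)\le1$. Restricting it to additive instances defines $\eadd_K\le\err_K$.

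\subsection{A family of hard instances}
We first reduce the construction of hard instances to a linear recursion.

\begin{definition}[{\bf Profile}]
Let $v_1,\dots,v_d$ be nonincreasing sequences on $\{0,1,\dots\}$ that tend to zero. Put
\begin{gather*}
a_i(k)=M_i\big(v_i(k)-v_i(k+1)\big),\qquad\xi_i(k)=2v_i(k+1)-v_i(k+2),\\
w_i(k)=v_i(k)-\kappa_i\big(v_i(k)-2v_i(k+1)+v_i(k+2)\big).
\end{gather*}
The sequences form a profile if $B\triangleq\sum_i(\xi_i(0)+a_i(1))>0$ and, for some matrix $0\le\Gamma'\le\Gamma$,
\begin{equation}\label{eq:profile}
w_i(k)=\sum_j\Gamma'_{ij}\,\xi_j(k-1)\qquad\forall i,\quad\forall k\ge1.
\end{equation}
\end{definition}
The definitions imply that
\begin{equation}\label{eq:rel}
\xi_i(k)=v_i(k)+\frac{a_i(k+1)-a_i(k)}{M_i},\qquad w_i(k)=\xi_i(k)+a_i(k+1)-a_i(k).
\end{equation}

Each block will be a string of slack links. Link $k$ transmits a force of at most $a_i(k)$, which is too small to take up the slack of link $k+1$. A round therefore uncovers only one new direction. That nonquadratic functions of this one-direction-at-a-time kind give the sharp constant for a single block is due to Drori and Taylor \cite{DT}. The random rotation and the treatment of distant queries are standard devices; see \cite{WS,DG}.

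\begin{proposition}[{\bf Lower bound from a profile}]\label{prop:lower}
For every profile and every $K\ge0$, we have $\eadd_K\ge\max_i\xi_i(K)/B$.
\end{proposition}
\begin{proof}
Fix $N>K$ and $\eta>0$. Let $X_i=\R^n$ and $x_0=0$, and let $u_0,\dots,u_N\in\R^n$ be orthonormal. For $0\le k\le N$, define
\begin{align*}
\chi_i^k(p)&=-a_i(0)\ip{u_0}p+\sum_{l=1}^ka_i(l)\Big(\ip{u_{l-1}-u_l}p-\frac{a_i(l-1)}{M_i}-3\eta\Big)_+,\\
h_i^k(y)&=\min_p\Big\{\max\{\chi_i^k(p),\,2G\|p\|-C\}+\frac{M_i}2\|y-p\|^2\Big\},\\
b_i^k(\theta)&=-w_i(0)u_0-\sum_j\Gamma'_{ij}\sum_{l=1}^k\operatorname{soft}\big(\ip{u_{l-1}}{\Pi\theta_j}\big)u_l,\\
f_i^k(y;\theta)&=h_i^k(y)+\tfrac12\|y\|^2+\ip y{b_i^k(\theta)} .
\end{align*}
Here $\operatorname{soft}(s)=\operatorname{sign}(s)(|s|-\eta)_+$, the map $\Pi$ is the projection onto the centered ball of radius $\varrho$, and $G=1+2\max_i\sum_{l\le N}a_i(l)$. The constants $C$ and $\varrho$ are chosen below, independently of $n$ and of the $u_l$.

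The instance is $(f_i^N)_i$. Each $h_i^N$ is a Moreau envelope, so it is convex and its gradient $M_i(y-p)$, where $p$ is the minimizer, is $M_i$-Lipschitz. The instance is thus additive and satisfies both assumptions. Since $\chi_i^k$ is $G$-Lipschitz and vanishes at $0$, only the first entry of the maximum is active when $\|p\|<C/(3G)$, and only the second when $\|p\|>C/G$.

\medskip\noindent\emph{Step 1: locating the solution.} Put
\[
p_i^\circ=\sum_{l=0}^N\big(v_i(l)+3\eta(N-l)\big)u_l,\quad
g_i^\circ=-a_i(0)u_0+\sum_{l=1}^Na_i(l)(u_{l-1}-u_l),\quad
x_i^\circ=p_i^\circ+\frac{g_i^\circ}{M_i}.
\]
Choose $C$ so that $C/(3G)$ exceeds every $\|p_i^\circ\|$ and every $a_i(0)/M_i$. Then choose $\varrho$ larger than every $C/G+2G/M_i$ and every $\|x_i^\circ\|+1$.

At $p=a_i(0)u_0/M_i$, all arguments of the positive parts are negative. Hence $\nabla h_i^N(0)=-a_i(0)u_0$, and \eqref{eq:rel} gives $R_i(0)=|a_i(0)+w_i(0)|=\xi_i(0)+a_i(1)$. The initial residuals sum to $B$.

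At $p_i^\circ$, all these arguments vanish. Hence $g_i^\circ\in\partial\chi_i^N(p_i^\circ)$ and $\nabla h_i^N(x_i^\circ)=g_i^\circ$. By \eqref{eq:profile} and \eqref{eq:rel}, as $\eta\to0$,
\[
\nabla f_i^N(x_i^\circ;x^\circ)=g_i^\circ+x_i^\circ+b_i^N(x^\circ)\longrightarrow-(1+1/M_i)\,a_i(N+1)\,u_N .
\]
Now $a_i(N+1)\to0$ as $N\to\infty$. Given $\epsilon\in(0,1)$, Lemma~\ref{lem:eb} therefore lets us fix $N$, and then $\eta\le\epsilon$, so that $\|x_i^*-x_i^\circ\|\le\epsilon$ for all $i$. Since $\ip{u_K}{x_i^\circ}=\xi_i(K)+3\eta(N-K)$, we obtain
\begin{equation}\label{eq:sol}
\ip{u_K}{x_i^*}\ge\xi_i(K)-\epsilon,\qquad\|x_i^*\|\le\varrho .
\end{equation}

\noindent\emph{Step 2: one direction per round.} Call a vector $y$ \emph{$k$-blind} if $|\ip{u_l}{\Pi y}|\le\eta$ for $k\le l\le N$. We claim that if $y$ and all the $\theta_j$ are $k$-blind, then $f_i^N$ and $f_i^k$ have the same value and gradient at $(y;\theta)$.

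The thresholding gives $b_i^N(\theta)=b_i^k(\theta)$. Let $p$ be the minimizer that defines $h_i^k(y)$. Since $\chi_i^N\ge\chi_i^k$, it suffices to show that the maxima in the definitions of $h_i^k$ and $h_i^N$ agree at $p$, for then $p$ is the minimizer in both. If $\|y\|>\varrho$, then $\|p\|\ge\|y\|-2G/M_i>C/G$, and both maxima equal $2G\|p\|-C$. Otherwise $\Pi y=y$, and the optimality condition for $p$ has the form
\[
(1+c)p=y-\frac\lambda{M_i}\Big(-a_i(0)u_0+\sum_{l=1}^k\lambda_l(u_{l-1}-u_l)\Big)
\]
with $c\ge0$, $\lambda\in[0,1]$ and $\lambda_l\in[0,a_i(l)]$. It follows that $\ip{u_k}p\le\eta+a_i(k)/M_i$, and that $|\ip{u_l}p|\le\eta$ for $l>k$. Every positive part with $l>k$ thus has argument at most $-\eta$. So $\chi_i^N(p)=\chi_i^k(p)$, which proves the claim.

\medskip\noindent\emph{Step 3: random directions.} Draw $(u_0,\dots,u_N)$ uniformly among orthonormal systems. Consider the auxiliary run of a method in which round $k+1$ is answered using $f^k$, for $k=0,\dots,K-1$. Given the internal randomness, the queries of round $k+1$ depend only on $u_0,\dots,u_{k-1}$. The same holds for the output, with $k=K$.

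Conditionally on these vectors, each $u_l$ with $l\ge k$ is uniform on the unit sphere of their orthogonal complement. By concentration on the sphere, each query or output vector fails to be $k$-blind with probability at most $2(N+1)\exp(-(n-N)\eta^2/(2\varrho^2))$. There are polynomially many such vectors, so with probability tending to one as $n\to\infty$, none fails. On this event, Step 2 and induction show that the true run coincides with the auxiliary run. By \eqref{eq:sol},
\[
\|x_i^{\rm out}-x_i^*\|\ge\|\Pi x_i^{\rm out}-x_i^*\|\ge\xi_i(K)-2\epsilon .
\]
By averaging, for large $n$ some fixed orthonormal system gives expected error at least $\max_i\xi_i(K)-3\epsilon$. Finally, the rescaled functions $B^{-2}f_i^N(By;B\theta)$ have the same constants, while residuals and solutions are divided by $B$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\subsection{The exact rate}
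Each $\Phi_i$ is continuous and decreasing on $(q_0,1]$, with $\Phi_i(1)=1$. We may therefore define $q_0\le q_\star\le\bar q<1$ by
\[
q_\star\triangleq\inf\{q\in(q_0,1]:\rho(\Phi(q)\Gamma)<1\},\qquad
\bar q\triangleq\inf\{q\in(q_0,1]:(2-q)\rho(\Phi(q)\Gamma)<1\}.
\]

\begin{theorem}[{\bf Exact minimax rate}]\label{thm:main}
Let $\kappa_1,\dots,\kappa_d>1$, and let $\Gamma\ge0$ satisfy $\rho(\Gamma)<1$. There are positive constants $c$, $C$ and $p$, depending only on these data, such that the following hold for all $K\ge1$.
\begin{enumerate}
\item[(i)] For additive coupling, $c\,q_\star^K\le\eadd_K\le CK^pq_\star^K$. In particular, $(\eadd_K)^{1/K}\to q_\star$.
\item[(ii)] For general coupling, $c\,q_\star^K\le\err_K\le CK^p\bar q^K$, and $1-\bar q\ge(1-q_\star)/2$. If $\Gamma$ is nilpotent, then $\bar q=q_\star=q_0$.
\end{enumerate}
The upper bounds are attained by Algorithm~\ref{alg}.
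\end{theorem}
\begin{proof}
We begin with the lower bound. Suppose that $q=q_\star>q_0$. By continuity $\rho(\Phi(q)\Gamma)=1$, so the Perron--Frobenius theorem provides a nonzero $\pi\ge0$ with $\Phi(q)\Gamma\pi=\pi$. Take $v_i(k)=\pi_iq^{k-1}/(2-q)$. Then
\[
\xi_i(k)=\pi_iq^k,\qquad w_i(k)=\frac{\pi_iq^{k-1}}{\Phi_i(q)}=\sum_j\Gamma_{ij}\xi_j(k-1),
\]
so this is a profile. If $q_\star=q_0$, take $\Gamma'=0$, let $v_i(k)=q_0^k$ for one block with the largest $\kappa_i$, and let the other sequences vanish. Then $w\equiv0$, and $\xi_i(k)=(1-1/\kappa_i)q_0^k$ for that block. In both cases Proposition~\ref{prop:lower} gives $\err_K\ge\eadd_K\ge c\,q_\star^K$.

For the upper bound, the entries of $(I-\Phi(q)\Gamma)^{-1}\Phi(q)$ are rational in $q$ and finite on $(q_\star,1]$. They are thus $O((q-q_\star)^{-p})$ there, for some $p$. Apply Theorem~\ref{thm:upper} with $q=q_\star+(1-q_\star)/(K+1)$, for which $q^K=O(q_\star^K)$ and $1-q\ge(1-q_\star)/2$. This proves (i). The same argument with the damped scheme gives the upper bound in (ii).

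Finally, let $q=1-\alpha>q_\star$ and $q'=1-\alpha/2$. Cross-multiplication shows that
\[
(2-q')\Phi_i(q')=\frac{(1+\alpha/2)^2}{1-\kappa_i\alpha^2/4}\le\frac{1+\alpha}{1-\kappa_i\alpha^2}=\Phi_i(q).
\]
Hence $\bar q\le q'$, and so $1-\bar q\ge(1-q_\star)/2$. If the nonnegative matrix $\Gamma$ is nilpotent, then $\rho(\Phi(q)\Gamma)=0$ for every $q>q_0$.
\end{proof}

\noindent{\bf Remark:} If all $\kappa_i$ equal $\kappa$ and $\rho=\rho(\Gamma)$, the defining equations are quadratic, and
\[
\frac1{1-q_\star}=\frac{\rho+\sqrt{\rho^2+4\kappa(1-\rho)}}{2(1-\rho)},\qquad
\frac1{1-\bar q}=\frac{\rho+\sqrt{\rho+\kappa(1-\rho)}}{1-\rho}.
\]
The first formula gives $q_\star=1-1/\sqrt\kappa$ at $\rho=0$, and tends to the fixed-point rate $q_\star=\rho$ as $\kappa\to1$. Both expressions are asymptotic to $\sqrt{\kappa/(1-\rho)}$ as $\kappa(1-\rho)\to\infty$. For $\kappa=10^4$ and $\rho=0.99$, they are about $1051$ and $1104$, whereas $\sqrt\kappa/(1-\rho)=10^4$.

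For the two-block problem of \cite{AS}, under Assumptions~\ref{a1} and~\ref{a2}, the optimal rate is that of the worse-conditioned problem on its own, however strong the coupling.

\section{Chains of misspecified problems}\label{sec:chain}
Without feedback, the asymptotic rate $q_0$ says nothing about the effect of depth. We now quantify that effect for chains. Let $\Gamma_{i,i-1}=1$ for $2\le i\le d$, and let all other entries vanish. A chain with positive constants $\gamma_i$ takes this form when block $i$ is measured in units of $\gamma_2\cdots\gamma_i$. We assume that $\kappa_i\ge2$, and write $\ks=\sum_i\kappa_i$, $\km=\max_i\kappa_i$ and $\sigma_i=\kappa_i^{-1/2}$.

\subsection{Simultaneous schemes}
Let $\tau_1,\dots,\tau_d$ be independent integer random variables with
\[
\Prob(\tau_i=1+j)=\frac{\sigma_i(1+\sigma_i)}2(1-\sigma_i)^j\quad(j\ge0),\qquad
\Prob(\tau_i=1-j)=\frac{\sigma_i(1-\sigma_i)}{2(1+\sigma_i)^j}\quad(j\ge1).
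\]
Summing the two geometric series gives
\begin{equation}\label{eq:pgf}
\E\,q^{-\tau_i}=\Phi_i(q)\qquad\text{for } 1-\sigma_i<|q|<1+\sigma_i,
\end{equation}
where $\Phi_i$ is read as the rational function in \eqref{eq:Phi}. In particular, $\tau_i$ has mean $1$ and variance $2(\kappa_i-1)$. Define the tail of the total delay and its Chernoff bound by
\[
P_K\triangleq\Prob(\tau_1+\dots+\tau_d>K),\qquad e^{-\Lambda_K}\triangleq\min_{q\in(q_0,1]}q^K\prod_i\Phi_i(q).
\]
Our lower bound will involve the first quantity, and our upper bound the second. We begin by comparing them.

\begin{lemma}\label{lem:chernoff}
For every $K\geq0$, we have $e^{-\Lambda_K}\le10P_K\log(e/P_K)$.
\end{lemma}
\begin{proof}
We first show that $k\mapsto P_k$ is log-concave on $\Z$, by the argument of Barlow, Marshall and Proschan \cite{BMP}. For a positive mass function $f$ on $\Z$ with tail $F(k)=\sum_{j\ge k}f(j)$, log-concavity of $F$ means that $f/F$ is nondecreasing. It implies that
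\begin{equation}\label{eq:ifr}
\frac{f(j+1)}{f(j)}\ge\frac{F(j+1)}{F(j)}\ge\frac{F(j'+1)}{F(j')}\qquad(j\le j').
\end{equation}
Each $\tau_i$ has this property, because $f$ is nondecreasing on $j\le1$ and $f/F=\sigma_i$ on $j\ge1$. Suppose that $(f,F)$ and $(g,G)$ both have it, and let $H(k)=\sum_sF(k-s)g(s)$ be the tail of the convolution. The Cauchy--Binet formula, followed by summation by parts in $t$, gives
\begin{align*}
&H(k)^2-H(k-1)H(k+1)\\
&\quad=\sum_{s<t}\big[F(k-s)F(k+1-t)-F(k-t)F(k+1-s)\big]\big[g(s)g(t-1)-g(s-1)g(t)\big]\\
&\quad=\sum_{s<t}\big[F(k-s)f(k+1-t)-f(k-t)F(k+1-s)\big]\big[g(s)G(t-1)-g(s-1)G(t)\big].
\end{align*}
Both brackets in the last line are nonnegative by \eqref{eq:ifr}. Log-concavity of $P_k$ follows by induction.

Put $L=\log(1/P_K)>0$ and $\lambda=\log(P_K/P_{K+1})>0$. Then $P_k\le e^{-L-\lambda(k-K)}$ for all $k\in\Z$. Hence $\sum_i\tau_i$ is stochastically dominated by $K+1-L/\lambda$ plus an exponential variable of rate $\lambda$. With $\vartheta=1/(1+L)$ and $q=e^{-(1-\vartheta)\lambda}$, we obtain
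\[
\E\,q^{K-\sum_i\tau_i}\le\frac{e^{-(1-\vartheta)L}}{q\vartheta}\le\frac eq(1+L)P_K .
\]
Finiteness of the left side forces $q>q_0\ge1-2^{-1/2}$, so $e/q<10$. The claim follows from \eqref{eq:pgf}.
\end{proof}

\begin{lemma}\label{lem:Lambda}
Let $K\geq 0$ and $\Lambda>0$.
\begin{enumerate}
\item[(i)] If $\Lambda_K\le\Lambda$, then $K-d\le3\sqrt{\ks\Lambda}+6\sqrt{\km}\,\Lambda$.
\item[(ii)] If $\Lambda_K\ge\Lambda$, then $K-d\ge\max\{\sqrt{\ks\Lambda/2},\ \sqrt{\km}\,\Lambda/2\}$.
\item[(iii)] If $\Lambda_K\ge1$, then any $q$ attaining the minimum that defines $\Lambda_K$ has $1-q\ge1/(18\sqrt{\ks})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\alpha=1-q<\km^{-1/2}$ and $\lambda=\log(1/q)$. Since $\kappa_i\ge2$, we have $\alpha\le\lambda\le2\alpha$ and $\kappa_i\alpha^2/2\le1-t_i\le\kappa_i\alpha^2$. By \eqref{eq:t},
\[
\Lambda_K=\max_q\Big\{(K-d)\lambda+\sum_i\log t_i\Big\}.
\]
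For (i), take $\alpha=\min\{\sqrt{\Lambda/\ks},\,1/(2\sqrt{\km})\}$. Then $-\log t_i\le2\kappa_i\alpha^2$, so $(K-d)\lambda\le3\Lambda$ and $K-d\le3\Lambda/\alpha$. For (ii), at a maximizer we have $(K-d)\lambda\ge\Lambda+\ks\alpha^2/2$. Hence
\[
K-d\ge\frac\Lambda{2\alpha}+\frac{\ks\alpha}4,
\]
which implies both bounds. For (iii), combine this inequality and (i), both with $\Lambda=\Lambda_K$, to get $\Lambda_K/(2\alpha)\le9\sqrt{\ks}\,\Lambda_K$.
\end{proof}

\begin{theorem}[{\bf Minimax error of a chain}]\label{thm:chain}
Consider a chain with unit coupling constants and $\kappa_i\ge2$.
\begin{enumerate}
\item[(i)] For every $K\ge0$,
\[
\frac{P_K}{\ks}\le\eadd_K\le50\,\ks^{1/4}P_K\log\frac e{P_K}.
\]
The upper bound also holds for $\err_{K+d}$.
\item[(ii)] Let $0<\varepsilon\le\min\{\ks^{-2},e^{-20}\}$ and $\ell=\log(1/\varepsilon)$. For additive and for general coupling, the least number of rounds at which the minimax error is at most $\varepsilon$ lies within absolute constant factors of
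\[
d+\sqrt{\ks\,\ell}+\sqrt{\km}\,\ell .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We construct a profile. Let $H_i=U_i-U_i'$, where $U_i$ is geometric on $\{1,2,\dots\}$ with success probability $\sigma_i$, and $U_i'$ is independent and geometric on $\{0,1,\dots\}$ with success probability $\sigma_i/(1+\sigma_i)$. For $|q|=1$,
\begin{equation}\label{eq:H}
\E\,q^{-H_i}=\frac{\sigma_i}{\sigma_i-(1-q)}\cdot\frac{\sigma_i}{\sigma_i+(1-q)}=\frac1{1-\kappa_i(1-q)^2}.
\end{equation}
Let $(F\xi)(k)=\xi(k+1)$ act on bounded sequences on $\Z$. Starting from $\xi_0(k)=\mathbf 1_{\{k<0\}}$, define
\[
w_i=F^{-1}\xi_{i-1},\qquad v_i(k)=\E\,w_i(k-H_i),\qquad\xi_i=F(2I-F)v_i .
\]
Identities between absolutely convergent Laurent series remain valid when $F$ is substituted for $q$. Hence \eqref{eq:H} gives $(I-\kappa_i(I-F)^2)v_i=w_i$, and \eqref{eq:pgf} gives $\xi_i(k)=\E\,\xi_{i-1}(k-\tau_i)$. It follows that $\xi_i(k)=\Prob(\tau_1+\dots+\tau_i>k)$. Each $v_i$ is therefore nonincreasing, takes values in $[0,1]$ and tends to zero. Also $w_1(k)=0$ for $k\ge1$. The restrictions to $k\ge0$ thus form a profile with $B\le\sum_i(1+M_i)=\ks$, and Proposition~\ref{prop:lower} gives the lower bound.

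For the upper bound, every entry of $(I-\Psi\Gamma)^{-1}\Psi$ is at most $\prod_i\Psi_{ii}$. Since $q(2-q)\le1$, Theorem~\ref{thm:upper} gives
\[
\max\{\eadd_K,\err_{K+d}\}\le(1-q)^{-1/2}q^K\prod_i\Phi_i(q)\qquad\forall q\in(q_0,1).
\]
If $\Lambda_K\ge1$, Lemma~\ref{lem:Lambda}(iii) turns this into
\begin{equation}\label{eq:up}
\max\{\eadd_K,\err_{K+d}\}\le5\ks^{1/4}e^{-\Lambda_K}.
\end{equation}
If $\Lambda_K<1$, then \eqref{eq:up} holds as well, since the output $x_0$ has error at most one by Lemma~\ref{lem:eb}. Lemma~\ref{lem:chernoff} now proves (i).

\medskip\noindent(ii) If $K-d>3\sqrt{2\ks\ell}+12\sqrt{\km}\,\ell$, then $\Lambda_K>2\ell$ by Lemma~\ref{lem:Lambda}(i). Since $5\ks^{1/4}\le e^\ell$, \eqref{eq:up} gives $\err_{K+d}\le\varepsilon$. Conversely, suppose that $\eadd_K\le\varepsilon$. Then $P_K\le\ks\varepsilon\le e^{-\ell/2}$. Lemma~\ref{lem:chernoff} and $\ell\ge20$ give
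\[
e^{-\Lambda_K}\le10(1+\ell/2)e^{-\ell/2}\le e^{-\ell/4}.
\]
Lemma~\ref{lem:Lambda}(ii) with $\Lambda=\ell/4$ completes the proof.
\end{proof}

\noindent{\bf Remark:} For two blocks with a common condition number $\kappa\ge2$, the $K$ ways of writing $K+1$ as a sum of two positive delays give $P_K\ge Kq_0^{K-1}/(4\kappa)$. The extra factor $K$ that appears in the bound of \cite{AS} therefore cannot be removed at the optimal rate $q_0$ by any method.

\subsection{Sequential schemes}
We call a method \emph{sequential} if it works in $d$ stages of prescribed lengths $K_1,\dots,K_d$, and queries only block $i$ during stage $i$. It may still use parallel queries within that block.

\begin{proposition}[{\bf Cost of sequential schemes}]
In the setting of Theorem~\ref{thm:chain}(ii), a sequential method with worst-case expected error at most $\varepsilon$ satisfies
\[
\sum_iK_i\ \ge\ \frac34\,\ell\sum_i\big(\sqrt{\kappa_i}-1\big).
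\]
\end{proposition}
\begin{proof}
Fix $i$, and take the profile with $\Gamma'=0$, $v_i(k)=(1-\sigma_i)^k$ and all other sequences zero. It has $\xi_i(k)/B=\sigma_i(1-\sigma_i)^k$. In the instance of Proposition~\ref{prop:lower}, only $f_i$ depends on the hidden vectors $u_l$. The other stages can thus be simulated without queries, and the proof of that proposition gives $\varepsilon\ge\sigma_i(1-\sigma_i)^{K_i}$. Now $-\log(1-\sigma_i)\le1/(\sqrt{\kappa_i}-1)$ and $\log(\sigma_i/\varepsilon)\ge3\ell/4$. Summing the resulting bounds on $K_i$ gives the claim.
\end{proof}

\noindent{\bf Remark:} With equal condition numbers, a sequential method needs at least order $d\sqrt\kappa\,\ell$ rounds, while Algorithm~\ref{alg} needs order $d+\sqrt{d\kappa\ell}+\sqrt\kappa\,\ell$. A block that costs $\sqrt\kappa$ rounds per digit in isolation adds only one round to the mean delay, and its conditioning appears in the variance. This comparison concerns elapsed rounds, not the total number of gradient evaluations.

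\section{Concluding remarks}
For smooth strongly convex problems with additive coupling and $\rho(\Gamma)<1$, the cost of misspecification is described by one rational function per block. Its interaction with $\Gamma$ gives the exact minimax rate of every network, and its Laurent coefficients give the finite-time error of chains. A damped version of the same scheme covers general Lipschitz coupling.

Several questions remain. For nonadditive coupling with feedback, we have only placed the optimal rate between $q_\star$ and $\bar q$, and we do not know whether such coupling is strictly harder. Algorithm~\ref{alg} requires the $\kappa_i$ and an admissible $q$, and an adaptive version would be useful. Finally, our lower bounds use high dimension, and they leave open the optimal total number of gradients when blocks may be queried at different frequencies.

\end{document}
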